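# Scheduled Lookahead Stabilizes Smooth Games at Any Conditioning, at a Tight Rate and with log log κ Periods

Claude

*Autonomous unpublished manuscript*

## Abstract

Lookahead can turn an unstable equilibrium of a game into a stable one. The known spectral guarantee requires the fastest unstable mode to rotate less than three times as fast as the slowest, and it does not quantify the resulting convergence. We remove this restriction by letting the synchronization period follow a fixed cycle. Suppose the base dynamics has spectral radius at most $\rho\ge1$, and each mode either rotates by at least $\theta$ or contracts by $e^{-\theta}$ per step. Put $H=\rho^{\pi/(2\theta)}$. We give an explicit schedule with local convergence rate $\theta e^{-25H}$ per base step, in every dimension and at every conditioning $\kappa$. We prove that for $\kappa>3$ no schedule guarantees a rate above $C\theta e^{-cH}$. Finally, for fixed $H>1$, we show that $\log_2\log_2\kappa+O(1)$ distinct periods are necessary and sufficient.

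## 1 Introduction

Adversarial training and multi-agent learning require several coupled objectives to be optimized at once. Gradient dynamics of such games rotate around equilibria and often spiral away from them. The Lookahead optimizer (Zhang et al., 2019) is a cheap remedy: it takes $k$ steps of a base optimizer and then interpolates with the starting point. Chavdarova et al. (2021) found that it substantially improves the training of generative adversarial networks.

The paper *Characterizing Lookahead Dynamics of Smooth Games*, cited below as [CLD], explains this effect through the Jacobian of the base dynamics. Suppose the eigenvalues of modulus at least one are non-real, with arguments between $\theta_{\min}$ and $\theta_{\max}$ in absolute value. Theorem 10 of [CLD] shows that Lookahead with a small interpolation weight stabilizes the equilibrium if

$$\frac{\pi}{2\theta_{\min}}<k<\frac{3\pi}{2\theta_{\max}}.\tag{1}$$

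Its Theorem 11 gives a similar condition for acceleration. The interval (1) is empty unless the *conditioning* $\theta_{\max}/\theta_{\min}$ is below 3, and neither theorem states a rate.

We determine what Lookahead can guarantee beyond this range when its hyperparameters may change between synchronizations. We prove the following.

- **Stabilization at any conditioning.** An explicit cyclic schedule stabilizes any base dynamics with no eigenvalue in $[1,\infty)$. Its rate depends on neither $\theta_{\max}$ nor the dimension (Theorem 3).
- **A matching lower bound.** Above conditioning 3, this rate is optimal among all schedules, up to a constant factor and the constant in the exponent (Theorem 4).
- **The number of periods.** Varying the period is unavoidable, but each additional period essentially squares the conditioning that can be handled (Theorem 5).
- **Acceleration.** With extragradient as the base, the cost is linear in the condition number on a class of non-monotone games that includes the nonsingular bilinear games (Corollary 7).

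## 2 Preliminaries

Notation used only in the proofs is collected in Appendix A.

### 2.1 Smooth Games

Player $i$ controls a block $\mathbf x_i$ of $\mathbf x\in\mathbb R^d$ and minimizes a $C^2$ cost $f_i(\mathbf x)$. Write $\mathbf v=(\nabla_{\mathbf x_i}f_i)_i$. A *dynamics* is a $C^1$ map $F:\mathbb R^d\to\mathbb R^d$, and an *equilibrium* is a fixed point $\mathbf x^*$ of $F$. It is a *locally asymptotically stable equilibrium* (LASE) if it is Lyapunov stable and attracts a neighborhood. Its *spectrum* is the set of eigenvalues of $\nabla F(\mathbf x^*)$.

### 2.2 First-Order Methods

With learning rate $\eta>0$, simultaneous gradient descent (GD) is $\mathbf x\mapsto\mathbf x-\eta\mathbf v(\mathbf x)$. Alternating GD updates the players in turn. Extragradient (EG) is $\mathbf x\mapsto\mathbf x-\eta\mathbf v(\mathbf x-\eta\mathbf v(\mathbf x))$.

Every complex number occurs in the spectrum of some game. In the zero-sum game

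$$\min_{x_1}\max_{x_2}\ -\tfrac p2x_1^2+qx_1x_2+\tfrac p2x_2^2,\tag{2}$$

simultaneous GD multiplies $x_1+ix_2$ by $1+\eta(p+iq)$.

### 2.3 Lookahead Optimizer

A Lookahead *round* with period $k\in\mathbb N$ and weight $\alpha\in(0,1)$ is the map $(1-\alpha)\,\mathrm{id}+\alpha F^k$.

**Definition 1 (Schedule).** A schedule $S$ is a finite list of pairs $(k_j,\alpha_j)$. Its dynamics $G_S$ performs the corresponding rounds in order, using $N=\sum_jk_j$ base steps. Its polynomial, and its *rate* on a compact set $\Lambda\subset\mathbb C$, are

$$P_S(\lambda)=\prod_j(1-\alpha_j+\alpha_j\lambda^{k_j}),\qquad r(S,\Lambda)=-\frac1N\log\max_{\lambda\in\Lambda}|P_S(\lambda)|.$$

A list with one entry is the optimizer of [CLD]. Longer lists still store only one extra iterate. By the chain rule, $\nabla G_S(\mathbf x^*)=P_S(\nabla F(\mathbf x^*))$. In view of (2), $r(S,\Lambda)$ is the worst-case local convergence exponent per base step over equilibria with spectrum in $\Lambda$.

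**Definition 2 (Spectral class).** For $\theta>0$, $\rho\ge1$ and $1\le\kappa\le\pi/\theta$, let

$$\Lambda(\theta,\rho,\kappa)=\{|\lambda|\le e^{-\theta}\}\ \cup\ \{|\lambda|\le\rho,\ \theta\le|\operatorname{Arg}\lambda|\le\kappa\theta\},\qquad H=\rho^{\pi/(2\theta)}.$$

We write $\Lambda(\theta,\rho)$ when $\kappa=\pi/\theta$, which places no limit on the conditioning.

Thus $H$ bounds the growth of any mode while the slowest rotating mode makes a quarter turn.

### 2.4 Related Work

Chavdarova et al. (2021) showed that Lookahead inherits local convergence from its base. [CLD] and Ha & Kim (2022) gave sufficient spectral conditions for stabilization and acceleration. Pethick et al. (2023) proved global convergence of Lookahead variants for $L$-Lipschitz cohypomonotone fields. Their hypotheses force $\Re\mu\ge-|\mu|^2/(2L)$ for each eigenvalue $\mu$ of $\nabla\mathbf v$, so slow modes can be only slightly unstable. Our results are local but allow arbitrary growth. Sanyal et al. (2026) study monotone problems and select one pair $(k,\alpha)$ from the dominant mode.

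Learning-rate schedules have recently been used to stabilize or accelerate methods for convex-concave and bilinear problems (Shugart & Altschuler, 2025; Wu et al., 2026). Varying a time horizon to avoid resonance is a familiar device in Hamiltonian Monte Carlo (Mackenzie, 1989). General linear combinations of iterates are studied as semi-iterative methods (Eiermann et al., 1985) and in predictive control (Dmitrishin et al., 2019). Lookahead can realize only products of binomials, and our lower bound quantifies this restriction.

Our weights are Taylor coefficients of a Mittag-Leffler function, whose boundedness outside a sector is classical (see Gorenflo et al., 2014). The lower bound uses Phragmén–Lindelöf estimates and a Carleman-type differential inequality.

## 3 Spectral Contraction Effect of Several Periods

### 3.1 A Simple Game

We start with a game in which every period fails alone, while several succeed together.

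**Proposition 1.** *Let $\omega=e^{2\pi i/11}$. Take a direct sum of five games (2) for which simultaneous GD has spectrum $\{2\omega^j:1\le j\le10\}$. The origin is unstable under every single pair $(k,\alpha)$. It is a LASE of the schedule $(k,\alpha2^{-k})_{k=1}^{10}$ for small $\alpha>0$.*

For small weights, $\log|P_S(\lambda)|$ is close to $\sum_j\alpha_j\Re(\lambda^{k_j}-1)$. Condition (1) makes a single power point to the left. With several periods, it is enough for the powers to cancel.

### 3.2 General Spectra

The next lemma provides one sequence of positive weights that produces this cancellation for all modes at once.

**Lemma 2 (Cancellation outside a sector).** *Let $0<\theta\le\pi/4$, $h=2\theta/\pi$ and $w(t)=6^t/\Gamma(3+t)$. If $|\operatorname{Arg}\lambda|\ge\theta$ or $|\lambda|\le e^{-\theta}$, then*

$$\Big|h\sum_{k\ge1}w(hk)\lambda^k\Big|\le2,\qquad\text{whereas}\qquad h\sum_{1\le k\le6/h}w(hk)\ge4.5.$$

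The first bound holds however large $|\lambda|$ is.

## 4 The Limit Points of Scheduled Lookahead Dynamics

Truncating and rescaling these weights gives our main schedule.

**Theorem 3 (Stabilization at any conditioning).** *Let $0<\theta\le\pi/4$ and $\rho\ge1$. With $h$ and $w$ as in Lemma 2, define the* sweep *$S$ by*

$$k=1,2,\dots,K=\lfloor45H/h\rfloor,\qquad\alpha_k=\frac{e^{-12H}}{90H}\,w(hk).$$

*Then $r(S,\Lambda(\theta,\rho))>\theta e^{-25H}$. Hence, for any dynamics, every equilibrium with spectrum in $\Lambda(\theta,\rho)$ is a LASE of $G_S$. From nearby starting points, the error after complete cycles totalling $t$ base steps is $O(\exp(-\theta e^{-25H}t))$.*

Every spectrum that avoids $[1,\infty)$ lies in some $\Lambda(\theta,\rho)$. No schedule contracts an eigenvalue in $[1,\infty)$, because $P_S\ge1$ there. Proposition 10 in Appendix C shows that one can also keep the weight constant and vary only the period.

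For bounded $H$ the rate is of order $\theta$. This gives a quantitative form of acceleration: a stable base dynamics with spectrum in $\Lambda(\theta,1)$ may converge arbitrarily slowly, yet the sweep has rate $\Omega(\theta)$. No fixed linear combination of base iterates has a better order. Indeed, if a polynomial $p$ has degree at most $N$ and $p(1)=1$, the maximum principle for $\lambda^{-N}p(\lambda)$ gives $\max_{|\lambda|=e^{-\theta}}|p|\ge e^{-\theta N}$.

The next theorem shows that the dependence on $H$ is also right, including the exponent $\pi/(2\theta)$ in its definition.

**Theorem 4 (Optimality).** *For each $\kappa>3$ there are constants $c,C>0$ such that, for all $0<\theta\le\pi/\kappa$, all $\rho\ge1$ and every schedule $S$,*

$$r(S,\Lambda(\theta,\rho,\kappa))\le C\theta e^{-cH}.$$

The classes increase with $\kappa$. Theorems 3 and 4 therefore give, with absolute constants and for all $4\le\kappa\le\pi/\theta$,

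$$\theta\exp\big(-25\,\rho^{\pi/(2\theta)}\big)\ \le\ \sup_S\,r(S,\Lambda(\theta,\rho,\kappa))\ \le\ C\theta\exp\big(-c\,\rho^{\pi/(2\theta)}\big).$$

Theorem 4 allows schedules of any length, so it also covers every prefix of a non-periodic schedule. It concerns schedules chosen from $(\theta,\rho,\kappa)$, as the period in (1) is. It does not cover schedules fitted to the individual eigenvalues.

The sweep uses many periods. Very few are needed.

**Theorem 5 (Number of periods).** *Let $\rho\ge1$, $4\le\kappa\le\pi/\theta$ and $\Lambda=\Lambda(\theta,\rho,\kappa)$.*

1. *There is a schedule with at most $\log_2\log_2\kappa+e^{CH}$ distinct periods, length $N\le e^{CH}/\theta$, and $r(S,\Lambda)>\frac14\theta e^{-25H}$. Here $C$ is an absolute constant.*
2. *If $H>1$, every schedule with $r(S,\Lambda)>0$ has more than $\log_2\log_2\kappa-\log_2\log_2B$ distinct periods, where $B=8/\min\{1,\frac2\pi\log H\}$.*

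For fixed $H>1$ and large $n$, the conditioning that $n$ periods can handle is therefore $\exp(\Theta(2^n))$.

## 5 Examples

**Bilinear games.** Theorem 5 of [CLD] shows that Lookahead makes alternating GD converge on bilinear games. A schedule does so at an accelerated rate.

**Corollary 6.** *Consider $\min_{\mathbf x_1}\max_{\mathbf x_2}\mathbf x_1^\top\mathbf A\mathbf x_2$, where the nonzero singular values of $\mathbf A$ lie in $[\sigma_{\min},\sigma_{\max}]$. Take alternating GD with $\eta=1/\sigma_{\max}$ as the base. A schedule depending only on $\sigma_{\max}/\sigma_{\min}$ reduces the distance to the set of Nash equilibria by a factor $\epsilon\le1/2$ in $O\big(\frac{\sigma_{\max}}{\sigma_{\min}}\log\frac1\epsilon\big)$ steps, from any starting point.*

**Nonlinear games.** The same order holds locally without monotonicity.

**Corollary 7.** *Let $\mathbf v(\mathbf x^*)=0$, $b>0$ and $g\ge0$. Suppose every eigenvalue $\mu$ of $\nabla\mathbf v(\mathbf x^*)$ satisfies*

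$$|\mu|\le L,\qquad\operatorname{dist}(\mu,(-\infty,0])\ge b,\qquad\Re\mu\ge-g.$$

*Take EG with $\eta=1/(4L)$ as the base. Then Theorem 3 applies with $\theta=b/(16L)$ and $H=e^{5\pi g/(2b)}$. For bounded $g/b$, the local rate is thus $\Omega(b/L)$ per gradient evaluation.*

Linear dependence on the condition number is already the optimal order for first-order methods on bilinear games, where momentum methods attain it (Azizian et al., 2020; Ibrahim et al., 2020).

## 6 Conclusion

A cycle of periods removes the conditioning restriction from the stabilization theorem for Lookahead. The best guaranteed rate is of order $\theta e^{-\Theta(H)}$, and for fixed $H$ about $\log_2\log_2\kappa$ periods attain it.

Our numerical constants are not optimized and are not meant as tuning advice. Like Theorem 10 of [CLD], the results for nonlinear games are local. The best constant in front of $H$ remains open, as does the possible gain from choosing periods adaptively.

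## References

[CLD] Anonymous. Characterizing Lookahead dynamics of smooth games. Manuscript under double-blind review.

W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, and G. Gidel. Accelerating smooth games by manipulating spectral shapes. In *AISTATS*, 2020.

T. Chavdarova, M. Pagliardini, S. U. Stich, F. Fleuret, and M. Jaggi. Taming GANs with Lookahead-Minmax. In *ICLR*, 2021.

D. Dmitrishin, E. Iacob, and A. Stokolos. Average predictive control for nonlinear discrete dynamical systems. arXiv:1906.02925, 2019.

M. Eiermann, W. Niethammer, and R. S. Varga. A study of semiiterative methods for nonsymmetric systems of linear equations. *Numerische Mathematik*, 47, 1985.

R. Gorenflo, A. A. Kilbas, F. Mainardi, and S. V. Rogosin. *Mittag-Leffler Functions, Related Topics and Applications*. Springer, 2014.

J. Ha and G. Kim. On convergence of Lookahead in smooth games. In *AISTATS*, 2022.

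A. Ibrahim, W. Azizian, G. Gidel, and I. Mitliagkas. Linear lower bounds and conditioning of differentiable games. In *ICML*, 2020.

P. B. Mackenzie. An improved hybrid Monte Carlo method. *Physics Letters B*, 226, 1989.

J. M. Ortega and W. C. Rheinboldt. *Iterative Solution of Nonlinear Equations in Several Variables*. Academic Press, 1970.

T. Pethick, W. Xie, and V. Cevher. Stable nonconvex-nonconcave training via linear interpolation. In *NeurIPS*, 2023.

A. Sanyal, B. A. M. Sidahmed, R. Burkholz, and T. Chavdarova. Frequency-based hyperparameter selection in games. arXiv:2601.18409, 2026.

H. Shugart and J. M. Altschuler. Negative stepsizes make gradient-descent-ascent converge. arXiv:2505.01423, 2025.

Y. Wu, W. Zheng, Y. Cai, and H. Luo. Accelerating min-max optimization via power-law stepsizes. arXiv:2606.01764, 2026.

M. Zhang, J. Lucas, G. Hinton, and J. Ba. Lookahead optimizer: k steps forward, 1 step back. In *NeurIPS*, 2019.

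## A Notation

For Theorems 4 and 5 we write $\lambda=e^{\theta s}$ with $s=x+iy$, and set

$$a=\frac{\log\rho}{\theta},\qquad T_j=\theta k_j,\qquad\mathcal T=\sum_jT_j,$$

$$u_j(s)=\log|1-\alpha_j+\alpha_je^{T_js}|,\qquad U=\sum_ju_j.$$

We call $T_j$ the *duration* of round $j$. Then $H=e^{\pi a/2}$, and $\Lambda(\theta,\rho,\kappa)\setminus\{0\}$ is the image of

$$\mathcal D=\{x\le-1\}\cup\{x\le a,\ 1\le|y|\le\kappa\}.$$

Thus $r=-\theta\sup_{\mathcal D}U/\mathcal T$. The triangle inequality gives

$$u_j(x+iy)\le u_j(x)\le T_j\max\{x,0\}.\tag{3}$$

## B Useful Facts

**Lemma 8 (Ostrowski; see Ortega & Rheinboldt, 1970, §10.1).** *Let $G$ be $C^1$ with $G(\mathbf x^*)=\mathbf x^*$. If the spectral radius of $\nabla G(\mathbf x^*)$ is less than $q<1$, then $\mathbf x^*$ is a LASE, and $\|G^n(\mathbf x)-\mathbf x^*\|=O(q^n)$ for $\mathbf x$ near $\mathbf x^*$.*

**Lemma 9 (Maximum principle in a rectangle).** *Let $v$ be subharmonic near $[0,X]\times[-1,1]$. Suppose $v\le0$ on the left, top and bottom sides, and $v\le M$ on the right side, where $M\ge0$. Then $v(x)\le2Me^{-\pi(X-x)/2}$ for $0\le x\le X$.*

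*Proof.* The function $\frac2\pi\arctan\frac{\cos(\pi y/2)}{\sinh(\pi(X-x)/2)}$ is nonnegative and harmonic inside the rectangle, and tends to 1 on the open right side. By the maximum principle, $v$ is at most $M$ times this function. At $y=0$ the function equals $\frac4\pi\arctan e^{-\pi(X-x)/2}$. ∎

We also use the elementary inequality

$$\log|1+z|\le\Re z+|z|^2/2.\tag{4}$$

## C Omitted Results

**Proposition 10 (Constant weight).** *In the setting of Theorem 3, some schedule with a single weight $\alpha$ has rate at least $\theta\exp(-CH\log(2H))$ on $\Lambda(\theta,\rho)$, where $C$ is absolute.*

The proof is in Appendix D.8.

## D Proofs

### D.1 Proof of Proposition 1

For each $k$, some $j$ has $\omega^{jk}\in\{1,\omega\}$. The eigenvalue $\lambda=2\omega^j$ then satisfies $\Re\lambda^k\ge2\cos(2\pi/11)>1$, so $|1-\alpha+\alpha\lambda^k|>1$.

For the schedule, $\sum_{k=1}^{10}\omega^{jk}=-1$ for every $j$. So (4) gives $\log|P_S(\lambda)|\le-\alpha+O(\alpha^2)$ on the spectrum, and Lemma 8 applies. ∎

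### D.2 Proof of Lemma 2

Note that $h\le1/2$. Laplace's formula states that

$$\frac1{\Gamma(3+t)}=\frac1{2\pi i}\int_{\Re\zeta=1}e^\zeta\zeta^{-3-t}\,d\zeta\qquad(t\ge0).$$

For $|z|<1$, summing a geometric series gives

$$\sum_{k\ge0}\frac{z^k}{\Gamma(3+hk)}=\frac1{2\pi i}\int_{\Re\zeta=1}\frac{e^\zeta\zeta^{-3}}{1-z\zeta^{-h}}\,d\zeta.\tag{5}$$

Now let $|\operatorname{Arg}z|\ge\theta=h\pi/2$. Put $\tau=\pi/2-|\operatorname{Arg}\zeta|$, so that $\sin\tau=1/|\zeta|$. The argument of $z\zeta^{-h}$ is at distance at least $h\tau$ from $2\pi\mathbb Z$. Hence

$$|1-z\zeta^{-h}|\ge\sin(h\tau)\ge h\sin\tau=h/|\zeta|.$$

The integral in (5) is therefore holomorphic in the interior of this sector and continuous up to its boundary. The series is entire, so (5) holds on the whole sector. Its modulus there is at most

$$\frac e{2\pi h}\int_{\mathbb R}\frac{dy}{1+y^2}=\frac e{2h}.$$

Take $z=6^h\lambda$, remove the term $k=0$, and multiply by $h$. This gives the bound $e/2+h/2<2$.

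Next let $|\lambda|\le e^{-\theta}$. Log-convexity of $\Gamma$ gives $\Gamma(3+t)\ge2^{1+t}$ for $t\ge0$, and $6e^{-\pi/2}<5/4$. Thus

$$h\sum_{k\ge1}w(hk)|\lambda|^k\le\frac12\int_0^\infty(5/8)^t\,dt<2.$$

Finally, $w$ is log-concave with $w(1)=1$ and $w(6)>1$, so $w\ge1$ on $[1,6]$. This interval contains at least $5/h-1$ multiples of $h$, which gives the lower bound $5-h\ge4.5$. ∎

### D.3 Proof of Theorem 3

We have $\rho^k=H^{hk}$ and $\Gamma(3+t)\ge(t/e)^t$, so

$$w(t)H^t\le(6eH/t)^t\le e^{6H}\qquad(t>0).\tag{6}$$

For $t\ge45H$ the middle term is at most $e^{-t}$, since $6e^2<45$. Therefore $h\sum_{k>K}w(hk)\rho^k\le e^{-44}$. Lemma 2 now gives, for every $\lambda\in\Lambda(\theta,\rho)$,

$$h\sum_{k=1}^Kw(hk)\,\Re(\lambda^k-1)\le2+e^{-44}-4.5<-2.\tag{7}$$

Put $\alpha=e^{-12H}/(90H)$. By (6), $\alpha_k\in(0,1)$ and $|\alpha_k(\lambda^k-1)|\le2\alpha e^{6H}$. Using (4), (7) and $K\le45H/h$,

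$$\log|P_S(\lambda)|\le-\frac{2\alpha}h+2K\alpha^2e^{12H}\le-\frac\alpha h.$$

Since $N\le K^2$,

$$r(S,\Lambda(\theta,\rho))\ge\frac{\alpha h}{(45H)^2}\ge\frac{\theta e^{-12H}}{3\cdot10^5H^3}>\theta e^{-25H}.$$

The eigenvalues of $\nabla G_S(\mathbf x^*)$ are the values of $P_S$ on the spectrum, so Lemma 8 completes the proof. ∎

### D.4 Proof of Theorem 4

The idea is that $U$ must grow quickly along the channel $|y|<1$, but can grow only slowly in the neighboring band $1<y<\kappa$. This limits the number of zeros. After removing them, a second use of the maximum principle upgrades exponential growth to doubly exponential growth.

Positive constants $c,C$ depend only on $\kappa$ and may change between lines. We may assume $r>0$, so that $U\le0$ on $\mathcal D$. Put

$$m=\sum_j\alpha_jT_j\le\mathcal T.$$

On the real axis, $U$ is convex and increasing, with $U(0)=0$, $U'(0)=m$ and $U'\le\mathcal T$. Hence $U(x)\ge mx$ for all real $x$. Evaluating at $-1\in\mathcal D$ gives

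$$r\le\theta m/\mathcal T.\tag{8}$$

This proves the theorem when $a$ is bounded by a constant. It remains to show that $\log(\mathcal T/m)\ge ce^{\pi a/2}$ for large $a$.

Set $\gamma=\pi/(\kappa-1)$. Because $\kappa>3$, we have $\gamma<\pi/2$, and we can fix $\beta\in(1,2]$ with $2\beta<\kappa-1$.

**Step 1: fast growth in the channel.** Let $1\le x\le a$, and apply Lemma 9 to $U$ on $[0,x]\times[-1,1]$. The top and bottom sides lie in $\mathcal D$. By (3), $U\le0$ on the left side and $U\le U(x)$ on the right side. Thus $m\le U(1)\le2U(x)e^{-\pi(x-1)/2}$. By convexity,

$$U'(x)\ge U(x)/x\ge cm\,e^{\pi x/2}/x.\tag{9}$$

**Step 2: slow growth in the band.** Let $\psi(y)=\sin(\gamma(y-1))$ on $[1,\kappa]$, and $\psi=0$ elsewhere. For $x\le a$ define

$$I(x)=-\int_1^\kappa U(x+iy)\psi(y)\,dy\ge0.$$

In the band, $U$ has only finitely many singularities, all logarithmic, so $I$ is continuous. To the left of these singularities $I$ is smooth, and $I$ and $I'$ stay bounded as $x\to-\infty$.

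As distributions, $\psi''=-\gamma^2\psi+\gamma\delta_1+\gamma\delta_\kappa$ and $\Delta U=2\pi\sum_z\delta_z$. Here $z$ runs over the zeros of $P_S(e^{\theta s})$, with multiplicity. For smooth $\chi\ge0$ compactly supported in $(-\infty,a)$, Green's formula gives

$$\begin{aligned}\int I\,(\gamma^2\chi-\chi'')\,dx&=2\pi\sum_z\chi(\Re z)\psi(\Im z)-\gamma\int\chi(x)\,[U(x+i)+U(x+i\kappa)]\,dx\\&\ge2\pi\sum_z\chi(\Re z)\psi(\Im z)\ \ge\ 0.\end{aligned}\tag{10}$$

So $I''\le\gamma^2I$ as distributions. Hence $e^{\gamma x}(I'-\gamma I)$ is nonincreasing. It tends to 0 at $-\infty$, so $I'\le\gamma I$, and $e^{-\gamma x}I(x)$ is nonincreasing.

The disc with center $-2\kappa-1$ and radius $2\kappa$ lies in $\mathcal D$. The mean of the nonnegative superharmonic function $-U$ over this disc is at most $-U(-2\kappa-1)\le(2\kappa+1)m$. The disc contains $[-3\kappa-1,-2\kappa-1]\times[1,\kappa]$. Therefore $I\le Cm$ at some point of $[-3\kappa-1,-2\kappa-1]$, and

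$$I(x)\le Cme^{\gamma x}\qquad(-2\le x\le a).\tag{11}$$

**Step 3: rounds with nearby zeros contribute little.** Put $x_j=T_j^{-1}\log\frac{1-\alpha_j}{\alpha_j}$. The factor of round $j$ is $(1-\alpha_j)(1+e^{T_j(s-x_j)})$. Its zeros are $x_j+i\pi(2l+1)/T_j$ for $l\in\mathbb Z$.

Call round $j$ *near* if $T_j\ge\pi/\beta$ and $x_j\le a-1$, and *far* otherwise. Let $V=\sum_{j\text{ near}}u_j$.

On the middle subinterval of $[1,\kappa]$ of length $2\beta$ we have $\psi\ge c$. A near round has at least $\lfloor\beta T_j/\pi\rfloor\ge cT_j$ zeros with imaginary part in that subinterval. In (10), take $\chi$ to be a translate of a fixed bump, supported in $(x-1,x+1)$ and equal to 1 on $[x-\frac12,x+\frac12]$. With (11), this gives

$$\sum_{j\text{ near},\ |x_j-x|\le1/2}T_j\le Cme^{\gamma x}\qquad(0\le x\le a-1).$$

Rounds with $x_j\le0$ have $\alpha_j\ge1/2$, so their durations sum to at most $2m$.

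For a near round and real $x$,

$$u_j'(x)=\frac{T_j}{1+e^{T_j(x_j-x)}}\le T_j\min\{1,e^{-(\pi/\beta)(x_j-x)}\}.$$

Sum this bound, grouping the $x_j$ into unit intervals and using $\pi/\beta>\gamma$. Since $V(0)=0$, we obtain

$$0\le V'(x)\le Cme^{\gamma x},\qquad|V(x)|\le Cme^{\gamma x}\qquad(-2\le x\le a-1).\tag{12}$$

To leave the real axis, let $q=e^{-T_j|x-x_j|}$. Then

$$u_j(x)-u_j(x+iy)=\log\frac{1+q}{|1+qe^{iT_jy}|}.$$

For a near round, this is a nonnegative periodic function of $y$ with period at most $2\beta$. Its mean is $\log(1+q)\le q\le2u_j'(x)/T_j\le Cu_j'(x)$. Summing over the near rounds and using (12),

$$\int_1^\beta|V(x+iy)|\,dy\le Cme^{\gamma x}\qquad(-2\le x\le a-1).\tag{13}$$

**Step 4: two bounds for the far rounds.** Far rounds have no zeros in $\{x\le a-1,\ |y|\le\beta\}$. On this region $W=U-V$ is harmonic, and

$$\Phi(s):=W_x-iW_y=\sum_{j\text{ far}}\frac{T_j}{1+e^{-T_j(s-x_j)}}$$

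is holomorphic. Put $\varepsilon=(\beta-1)/2\le1/2$.

First let $x\le a-2$ and $|y|\le1+\varepsilon$, and write $E=e^{-T_j(s-x_j)}$ for a far round. If $T_j<\pi/\beta$, then $|\operatorname{Arg}E|\le\pi(1+\varepsilon)/\beta<\pi$. Otherwise $x_j>a-1$, and $|E|\ge e^{\pi/\beta}$. In both cases $|1+E|\ge c(1+|E|)$. Hence

$$|\Phi(x+iy)|\le CU'(x).\tag{14}$$

Next let $-1\le x\le a-2$ and $0<d\le\varepsilon$. Consider the disc of radius $d/2$ about $x+i(1+d)$. It has width $d$, and $\psi\ge cd$ on it. By (11) and (13), the integral of $|W|$ over the disc is at most $Cme^{\gamma x}$. The gradient of a harmonic function at the center of a disc of radius $R$ is at most $CR^{-3}$ times its $L^1$ norm on the disc. With conjugation symmetry, this gives

$$|\Phi(x\pm i(1+d))|\le Cd^{-3}me^{\gamma x}.\tag{15}$$

**Step 5: doubly exponential growth.** On the rectangle $[0,a-2]\times[-1,1]$, let $\phi(z)=z-\varepsilon/(z+1)$. Then

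$$\Re z-\tfrac12\le\Re\phi(z)\le\Re z,\qquad\Im\phi(z)=\Big(1+\frac\varepsilon{|z+1|^2}\Big)\Im z.$$

So $\Phi\circ\phi$ is holomorphic near the rectangle, and

$$v(z)=\log\left|\frac{\Phi(\phi(z))}{C_1m(z+1)^6e^{\gamma z}}\right|$$

is subharmonic there. For a large enough constant $C_1$, it satisfies the following bounds.

- On the top and bottom sides, $v\le0$ by (15) with $d=\varepsilon/|z+1|^2$.
- On the left side, $v\le0$ by (14), because $U'(x)\le m$ for $x\le0$.
- On the right side, $v\le\log(\mathcal T/m)$ by (14), because $U'\le\mathcal T$.

On the real axis, (9) and (12) give

$$\Phi(x)=U'(x)-V'(x)\ge m\big(ce^{\pi x/2}/x-Ce^{\gamma x}\big)\qquad(1\le x\le a-2).$$

Since $\gamma<\pi/2$, there is a constant $\xi\ge2$ such that $v(\xi)\ge1$ whenever $a\ge\xi+2$. Lemma 9 then yields

$$1\le2\log(\mathcal T/m)\,e^{-\pi(a-2-\xi)/2}.$$

Thus $\log(\mathcal T/m)\ge ce^{\pi a/2}=cH$, and (8) completes the proof. ∎

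### D.5 Proof of Theorem 5

**Part 1.** Put

$$\delta=e^{-25H},\quad\varepsilon=\frac\delta{4(a+1)},\quad A=\frac{40(a+1)}\varepsilon,\quad Y_j=A\,2^{\,j+2+2^j}\ \ (j\ge0).$$

Then $Y_0=e^{O(H)}$ and $Y_{j-1}^2/Y_j=A2^j$. If $\theta>\pi/Y_0$, the sweep has $e^{O(H)}$ periods and length $e^{O(H)}$, so it meets all the requirements. Assume from now on that $\theta\le\pi/Y_0$.

*Slow modes.* Let $\ell=\lfloor\pi/(\theta Y_0)\rfloor$, so that $\ell\theta\in[\pi/(2Y_0),\pi/Y_0]$. The pair $(\ell\theta,\rho^\ell)$ has the same $H$ as $(\theta,\rho)$. Take its sweep and multiply every period by $\ell$. This block has at most $45HY_0$ periods, and its total duration satisfies $1\le\mathcal T_0\le e^{O(H)}$. Apply Theorem 3 to $\lambda^\ell$. It shows that the block contributes at most $-\delta\mathcal T_0$ to $U$ on

$$\mathcal D_0=\{x\le-1\}\cup\{x\le a,\ 1\le|y|\le Y_0\}.$$

*Fast modes.* Let $J$ be the least index with $Y_J\ge\kappa$, so that $J\le\lceil\log_2\log_2\kappa\rceil$. If $J=0$ we are done. Otherwise replace $Y_J$ by $\kappa$, which preserves $Y_{j-1}^2/Y_j\ge A2^j$.

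For $1\le j\le J$, use weight $1/2$ and period $\lfloor\pi/(\theta Y_j)\rfloor\ge1$. The duration of such a round satisfies

$$1/Y_j\le T_j\le\pi/Y_j\le\pi/Y_{j-1}\le\varepsilon2^{-j}.$$

Repeat it until the total duration of its copies lies in $[\varepsilon2^{-j}\mathcal T_0,\ 2\varepsilon2^{-j}\mathcal T_0]$. The added rounds have total duration at most $2\varepsilon\mathcal T_0$. By (3), on $\mathcal D_0$ we still have

$$U\le(-\delta+2\varepsilon a)\mathcal T_0\le-\delta\mathcal T_0/2.$$

Any other point of $\mathcal D$ has $-1\le x\le a$ and $Y_{j-1}\le|y|\le Y_j$ for some $j$. Then $T_j|x|\le1$ and $T_j|y|\le\pi$, so

$$\log\Big|\frac{1+e^{T_js}}2\Big|=\log\frac{1+e^{T_jx}}2+\frac12\log\Big(1-\frac{\sin^2(T_jy/2)}{\cosh^2(T_jx/2)}\Big)\le T_ja-\frac{T_j^2y^2}{40}.$$

Over the copies of this round, the subtracted terms sum to at least

$$\varepsilon2^{-j}\mathcal T_0\,\frac{Y_{j-1}^2}{40Y_j}\ge(a+1)\mathcal T_0.$$

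Bounding all other rounds by (3) gives $U\le a(1+2\varepsilon)\mathcal T_0-(a+1)\mathcal T_0\le-\delta\mathcal T_0/2$.

The whole schedule has duration less than $2\mathcal T_0$. Hence $r>\theta\delta/4$ and $N\le e^{O(H)}/\theta$.

**Part 2.** Suppose the schedule has $n$ distinct durations. For each such duration $T$, put $\epsilon_T=\min\{1,\sqrt{aT}\}$ and $Q_T=\lceil2\pi/\epsilon_T\rceil$.

We build a set $\mathcal A$ of durations, starting from the empty set, and write $Y=\prod_{T\in\mathcal A}Q_T$. While some $T\notin\mathcal A$ has $TY>\epsilon_T$, add it to $\mathcal A$.

For such a $T$, either $\epsilon_T=1$, or $TY>\sqrt{aT}$ and hence $\epsilon_T>a/Y$. Since $B=8/\min\{1,a\}$, both cases give $Q_T\le BY$. So each addition at most squares $BY$, and the process ends with $Y\le B^{2^n}$.

By Dirichlet's box principle, some integer $y\in[1,Y]$ satisfies

$$\operatorname{dist}(Ty,2\pi\mathbb Z)\le\epsilon_T$$

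for every $T\in\mathcal A$. This also holds for the remaining durations, because they satisfy $Ty\le TY\le\epsilon_T$. Since $\cos t\ge e^{-t^2}$ on $[0,1]$,

$$\Re\,e^{T(a+iy)}\ge e^{aT-\epsilon_T^2}\ge1$$

for every duration $T$. Hence $U(a+iy)\ge0$. If $r>0$, the point $a+iy$ cannot lie in $\mathcal D$. Therefore $\kappa<y\le B^{2^n}$, which is the claim. ∎

### D.6 Proof of Corollary 6

In singular-vector coordinates, the kernel directions are fixed. The remaining dynamics splits into blocks

$$\begin{pmatrix}1&-t\\t&1-t^2\end{pmatrix},\qquad t=\eta\sigma\in[\sigma_{\min}/\sigma_{\max},1].$$

Each block preserves the form $x_1^2-tx_1x_2+x_2^2$, which lies between $\frac12$ and $\frac32$ times the squared Euclidean norm. In the corresponding norm, the block is a rotation by $2\arcsin(t/2)\in[t,\pi/3]$.

Apply Theorem 5(1) with $\theta=\sigma_{\min}/(2\sigma_{\max})$, $\rho=1$ and $\kappa=\pi/\theta$. After $n$ cycles, the distance is multiplied by at most $\sqrt3\,e^{-rNn}$. So $N+r^{-1}\log(\sqrt3/\epsilon)$ steps suffice, and both $N$ and $r^{-1}$ are $O(1/\theta)$. ∎

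### D.7 Proof of Corollary 7

The eigenvalues of EG are $\lambda=1+z+z^2$, where $z=-\eta\mu=x+iy$ and $|z|\le1/4$. Direct expansion gives

$$|\lambda|^2=(1+x+x^2)^2-y^2(1-2x-2x^2-y^2)\le(1+x+x^2)^2.$$

Thus $|\lambda|\le e^{x+x^2}\le e^{5\eta g/4}=:\rho$. Also,

$$|\operatorname{Arg}\lambda|\ge\frac{|\Im\lambda|}{|\lambda|}\ge\frac{|y|(1+2x)}{1+x+x^2}\ge\frac{|y|}2.$$

By the distance hypothesis, either $|y|\ge\eta b/2$ or $x\le-\eta b/2$. In the first case $|\operatorname{Arg}\lambda|\ge\eta b/4=\theta$. In the second, $|\lambda|\le e^{3x/4}\le e^{-\theta}$. So the spectrum lies in $\Lambda(\theta,\rho)$, and $\rho^{\pi/(2\theta)}=e^{5\pi g/(2b)}$. ∎

### D.8 Proof of Proposition 10

Let $R=H^{45H}\ge\rho^K$, $D=90HR$ and $\alpha=1/(180e^6HR^2)$. Use each period $k\le K$ exactly $n_k=\lfloor Dw(hk)\rfloor$ times, always with weight $\alpha$. By (7),

$$h\sum_kn_k\Re(\lambda^k-1)\le-2D+2RhK\le-D.$$

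Taking $H=1$ in (6) shows that $w\le e^6$, so $n_k\le De^6$. Then (4) gives

$$\log|P_S(\lambda)|\le-\frac{\alpha D}h+2\alpha^2R^2De^6K\le-\frac{\alpha D}{2h}.$$

Since $N\le De^6K^2$, the rate is at least $\alpha h/(2e^6(45H)^2)\ge\theta\exp(-CH\log(2H))$. ∎
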